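# Zero Tests Need Few Predicates: A Sharp Trade-Off for Goldberg–Jerrum Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for data-driven linear algebra are often proved by evaluating the loss with a *Goldberg–Jerrum algorithm* and counting its distinct predicates. Sakaue and Oki (AISTATS 2023) improved such a bound by replacing a pseudo-inverse routine that has $2^m$ predicates, all of them zero tests, with one that has $m$. We ask whether a replacement of this kind always exists, and show that it does.

1. Every algorithm with $\nu$ inputs and degree $\Delta$ that branches only on zero tests, at most $D$ per input, is equivalent to one with at most $2\nu$ predicates and degree $O(\nu\delta^2)$, where $\delta=(D+1)\Delta$. The same holds for every pointwise limit of rational functions of degree $\delta$.
2. If degree $\delta^K$ is allowed for a fixed $K>1$, then $(\frac{K}{K-1}+o(1))\nu$ predicates are sufficient and, in the worst case, necessary. Here $\nu\to\infty$ and $\log\nu=o(\log\delta)$.
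3. In the pseudo-dimension bound, the number of predicates can be replaced by a *local* count that may be exponentially smaller. For ensemble and iterative methods with $T$ learned sketches, a factor $T$ becomes $\log T$.

## 1 INTRODUCTION

Data-driven numerical linear algebra tunes the parameters of an algorithm, such as the non-zeros of a sketching matrix, on past inputs (Indyk et al., 2019). Bartlett et al. (2022) gave a general method for bounding the number of inputs this requires. One compares the loss with a threshold by a Goldberg–Jerrum (GJ) algorithm, which is a tree of arithmetic operations and tests on the $\nu$ parameters. If the algorithm has degree $\Delta$ and tests $p$ distinct functions, the losses have pseudo-dimension $O(\nu\log(2p\Delta))$.

The *predicate complexity* $p$ counts tests over the whole tree, so adaptivity is expensive. For example, Bartlett et al. project onto the row space of a matrix with $m$ rows by greedily selecting independent rows. Each run makes only $m$ zero tests, but the tree contains about $2^m$ different ones. Sakaue and Oki (2023) used a formula of Decell (1965) to compute the pseudo-inverse with just $m$ predicates. This removed a term linear in the sketching dimension from the generalization bound for learned low-rank approximation.

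Their solution rests on an identity specific to the pseudo-inverse. It also composes poorly: after $T$ calls, a later test may take $(m+1)^T$ different forms. This suggests a general question. *Can every algorithm that branches on zero tests be rewritten with few predicates and polynomial degree, and how few predicates are enough?*

### 1.1 Our Contribution

First, we answer the question affirmatively (Section 3). Put $\delta=(D+1)\Delta$, where $D$ bounds the number of tests on a path. For every integer $\lambda\ge2$, we obtain an equivalent algorithm with
$$
\text{degree}\le16\nu\delta\lambda
\qquad\text{and}\qquad
p\le\nu\Bigl(1+\frac{\log(7\delta)}{\log\lambda}\Bigr).
$$
The original algorithm may have exponentially many predicates. The main step is a structure theorem for limits of rational functions: any such limit is given by $O(\nu)$ rational formulas of polynomial degree.

Second, we show that this trade-off is asymptotically sharp, including its leading constant (Section 4). The lower bound holds even if the original tests are linear and the new algorithm may test inequalities. In particular, $2\nu$ predicates suffice at polynomial degree, whereas $\nu$ predicates can require exponential degree. We also show that the $m$ predicates of Sakaue and Oki are exactly optimal for the pseudo-inverse.

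Third, we treat algorithms that mix zero tests and inequalities (Section 5). We define a *local predicate complexity* $w\le p$ and prove the pseudo-dimension bound $O(\nu\log(2w\Delta))$, along with a version for learned sparsity patterns. This strengthens the general theorems of both Bartlett et al. and Sakaue and Oki, and it applies without redesigning the algorithm.

### 1.2 Related Work

The learning framework is due to Gupta and Roughgarden (2017), and the algorithmic model to Goldberg and Jerrum (1995). Recent bounds for hyperparameter tuning also proceed by counting polynomial predicates (Le et al., 2026; Nguyen and Nguyen, 2026). For specific tasks such as rank computation and basis selection, parallel algorithms avoid adaptive tests (Borodin et al., 1982).

Several general results control one of our two complexity measures. The Bröcker–Scheiderer theorem describes any basic open semialgebraic set in $\mathbb R^\nu$ by $\nu$ inequalities, without controlling their degrees (Bochnak et al., 1998). Grigoriev (2000) reduces the number of tests on each path by testing products of many predicates. Pointwise limits of semialgebraic families are known to be semialgebraic (Marker and Steinhorn, 1994; van den Dries, 2005). We know of no earlier bound, for adaptive zero tests or for such limits, that is polynomial in both the degree and the number of predicates.

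Our proofs borrow three ideas. Lemma 1 adapts the triangularity argument of Rónyai et al. (2001) to trees, and we combine it with the standard encoding of decision lists by geometric weights. Lemma 2 is a weak form of the growth bound of Macaulay (1927). Counting dimensions after multiplying low-degree polynomials by a given function goes back to Smolensky (1987); the closure operation we use with it is studied by Nie and Wang (2015).

## 2 BACKGROUND

Write $[q]=\{1,\dots,q\}$, and let $\mathcal P_u$ be the space of real polynomials of degree at most $u$ in $\rho\in\mathbb R^\nu$. A rational function $a/b$ in lowest terms has degree $\max\{\deg a,\deg b\}$. Signs take values in $\{-1,0,1\}$. The parameters $\nu$, $\delta$, and $\Delta$ are positive integers.

### 2.1 Learning Theory

A class $\mathcal L\subseteq\mathbb R^{\mathcal X}$ *shatters* $x_1,\dots,x_N$ if, for some thresholds $t_1,\dots,t_N$, the statements $L(x_i)>t_i$ take all $2^N$ combinations of truth values as $L$ ranges over $\mathcal L$. The largest such $N$ is the *pseudo-dimension* $\mathrm{pdim}(\mathcal L)$. For losses in $[0,1]$, uniform convergence to accuracy $\varepsilon$ with constant confidence needs $O(\varepsilon^{-2}(1+\mathrm{pdim}(\mathcal L)))$ samples.

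### 2.2 Goldberg–Jerrum Algorithms

**Definition 1.** A *GJ algorithm* with input $\rho\in\mathbb R^\nu$ is a finite rooted tree with three kinds of nodes.

- A computation node applies $+$, $-$, $\times$, or $\div$ to inputs, real constants, or values computed at its ancestors.
- A branch node has two children. It makes a *zero test* $v=0$ or an *inequality test* $v\ge0$ or $v\le0$ on such a value $v$.
- A leaf returns a list of values of fixed length or, for a decision problem, "true" or "false."

No input may cause a division by zero, and nodes that no input reaches are discarded.

Every value is a rational function of $\rho$, and the values tested at branch nodes are the *predicates*. A $(\Delta,p)$-*GJ algorithm* has values of degree at most $\Delta$ and at most $p$ distinct predicates. The *depth* is the largest number of branch nodes on a path. A *zero-test algorithm* has no inequality tests. None of these measures counts arithmetic operations.

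If a value equals $a/b$ in lowest terms, then $b(\rho)\ne0$ for every $\rho$ reaching its node. Indeed, induction along the path gives some denominator that does not vanish at $\rho$, and $b$ divides every denominator. Thus a predicate $a/b$ has the same sign as its *test polynomial* $ab$ whenever it is evaluated.

**Theorem 1** (Bartlett et al., 2022, Theorem 3.3). *Let $\mathcal L=\{L_\rho:\rho\in\mathbb R^\nu\}$. If, for every $x$ and $t$, a $(\Delta,p)$-GJ algorithm with input $\rho$ decides whether $L_\rho(x)>t$, then $\mathrm{pdim}(\mathcal L)=O(\nu\log(2p\Delta))$.*

### 2.3 Warren's Theorem

**Theorem 2** (Warren, 1968; Goldberg and Jerrum, 1995, Corollary 2.1). *Any $N\ge\nu$ polynomials of degree at most $\Delta$ in $\nu$ variables realize at most $(8\mathrm eN\Delta/\nu)^\nu$ sign vectors.*

## 3 REDUCING THE NUMBER OF PREDICATES

### 3.1 Previous Approach

For a matrix $Z$ with $m$ rows, Sakaue and Oki test the $m$ non-leading coefficients of the characteristic polynomial of $ZZ^\top$. These determine the rank. Given the rank, Decell's formula writes $Z^\dagger$ as a polynomial matrix divided by one polynomial, all of degree $O(m)$.

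One way to understand this is through the identity
$$
Z^\dagger=\lim_{\tau\to0}\frac{Z^\top\operatorname{adj}(ZZ^\top+\tau I)}{\det(ZZ^\top+\tau I)}.
$$
The predicates are, up to sign, the coefficients of the denominator as a polynomial in $\tau$. There are few of them because its degree in $\tau$ is $m$.

We will see that every zero-test algorithm has a similar representation. However, its degree in $\tau$ can be exponential, so testing coefficients gains nothing. We need an argument that uses only the degree in $\rho$.

### 3.2 Our Result

**Definition 2.** A map $F:\mathbb R^\nu\to\mathbb R^c$ is a *$\delta$-limit* if there are $P_n\in\mathcal P_\delta^c$ and $Q_n\in\mathcal P_\delta$ such that, for each $\rho$, we have $Q_n(\rho)\ne0$ for all large $n$ and $P_n(\rho)/Q_n(\rho)\to F(\rho)$.

**Theorem 3.** *Let $\lambda\ge2$ be an integer. Every $\delta$-limit on $\mathbb R^\nu$ is computed by a zero-test algorithm of degree at most $8\nu\delta\lambda$ with at most $p$ predicates, at most $p+1$ leaves, and depth at most $\lceil\log_2(p+1)\rceil$, where*
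$$
p\le\nu\Bigl(1+\frac{\log(7\delta)}{\log\lambda}\Bigr).\tag{1}
$$

**Theorem 4.** *Let $F:\mathbb R^\nu\to\mathbb R^c$ be computed by a zero-test algorithm of degree $\Delta$ and depth $D$, and let $\delta\ge(D+1)\Delta$. Then the conclusion of Theorem 3 holds for $F$, with degree at most $16\nu\delta\lambda$.*

Neither bound depends on the number $c$ of outputs. Taking $\lambda=7\delta$ in Theorem 4 gives $2\nu$ predicates and degree $112\nu\delta^2$, with only $\log_2\nu+O(1)$ tests on any input. Taking $\lambda=2$ gives $\nu\log_2(14\delta)$ predicates and degree $32\nu\delta$. For a decision problem, one computes the indicator function and adds one test at each leaf.

We use three lemmas. The first connects trees with limits.

**Lemma 1.** *The leaves of a zero-test algorithm of degree $\Delta$ and depth $D$ can be numbered and assigned polynomials $g_j\in\mathcal P_{D\Delta}$ so that every input $\rho$ reaching leaf $j$ satisfies*
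$$
g_j(\rho)\ne0\qquad\text{and}\qquad g_i(\rho)=0\quad\text{for all }i<j.
$$

*Proof.* Number the leaves in depth-first order, visiting the non-zero child of each test first. Let $g_j$ be the product of the numerators of the predicates found to be non-zero on the path to $j$. If $\rho$ reaches $j$, then $g_j(\rho)\ne0$. If $i<j$, the paths to $i$ and $j$ separate at a test where the former takes the non-zero child and the latter the zero child. The numerator of that predicate divides $g_i$ and vanishes at $\rho$. ∎

For any $W\subseteq\mathbb R^\nu$, define the *Hilbert function* $h_W(u)=\dim(\mathcal P_u|_W)$. It is zero exactly when $W$ is empty, and it will serve as our measure of the size of $W$. The second lemma says that it grows slowly in $u$, however complicated $W$ is.

**Lemma 2.** *For all $W\subseteq\mathbb R^\nu$ and $u\ge0$, we have $h_W(u+1)\le\bigl(1+\frac{\nu}{u+1}\bigr)h_W(u)$.*

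*Proof.* Order the monomials by degree and then lexicographically. Call a monomial *standard* if its restriction to $W$ is not a linear combination of restrictions of smaller monomials. The standard monomials of degree at most $u$ give a basis of $\mathcal P_u|_W$. Multiples of non-standard monomials are non-standard, so divisors of standard monomials are standard.

Let $\mathcal S_u$ consist of the non-negative integer vectors $(\alpha_0,\dots,\alpha_\nu)$ with sum $u$ for which $\rho_1^{\alpha_1}\cdots\rho_\nu^{\alpha_\nu}$ is standard. Then $|\mathcal S_u|=h_W(u)$. Decreasing a positive coordinate of a member of $\mathcal S_{u+1}$ by one gives a member of $\mathcal S_u$. Hence
$$
(u+1)|\mathcal S_{u+1}|
=\sum_{i=0}^{\nu}\sum_{\beta\in\mathcal S_{u+1}}\beta_i
\le\sum_{i=0}^{\nu}\sum_{\alpha\in\mathcal S_u}(\alpha_i+1)
=(u+\nu+1)|\mathcal S_u|.\qquad∎
$$

The third lemma is the key step. On any set, a $\delta$-limit is given by a single rational formula outside a subset of small Hilbert function.

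**Lemma 3.** *Let $F$ be a $\delta$-limit, $W\subseteq\mathbb R^\nu$ a non-empty set, and $u\ge0$. There is a set $B\subseteq W$ with*
$$
h_B(u)\le h_W(u+\delta)-h_W(u)
$$
*such that each coordinate of $F$ agrees on $W\setminus B$ with a quotient of members of $\mathcal P_{4u}$ whose denominator has no zero in $W\setminus B$.*

*Proof.* We regard the coordinates of $F$ as functions on $W$. Let $\mathcal F$ be their linear span, and put $\mathcal R=\mathcal P_u|_W$. We first show that
$$
\dim(\mathcal R+f\mathcal R)\le h_W(u+\delta)\qquad\text{for every }f\in\mathcal F.\tag{2}
$$
Since the coordinates share the denominators $Q_n$, the function $f$ is a pointwise limit of functions $f_n=a_n/Q_n$ with $a_n\in\mathcal P_\delta$. Choose a finite set $Y\subseteq W$ such that restriction to $Y$ is injective on the finite-dimensional space $\mathcal R+f\mathcal R$.

For large $n$, the polynomial $Q_n$ has no zero in $Y$. Form the matrix with rows indexed by $Y$ and columns $\mu|_Y$ and $(f_n\mu)|_Y$, where $\mu$ ranges over the monomials of degree at most $u$. After multiplying row $\rho$ by $Q_n(\rho)$, all columns lie in $\mathcal P_{u+\delta}|_Y$. So the matrix has rank at most $h_W(u+\delta)$. The same bound holds for the limit matrix, whose rank is $\dim(\mathcal R+f\mathcal R)$. This proves (2).

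Next, for $f\in\mathcal F$, consider the linear map
$$
\Phi_f:\mathcal P_u\to\Bigl(\mathcal R+\sum_{i=1}^cF_i\mathcal R\Bigr)\Big/\mathcal R,
\qquad b\mapsto bf+\mathcal R.
$$
It depends linearly on $f$. Its kernel consists of the polynomials $b$ for which $bf=a$ on $W$ for some $a\in\mathcal P_u$. Let $r=\max_{f\in\mathcal F}\operatorname{rank}\Phi_f$. By (2),
$$
r\le h_W(u+\delta)-h_W(u).
$$
For $\rho\in W$, let $\Phi_{f,\rho}$ be the map $b\mapsto(\Phi_f(b),b(\rho))$, and define
$$
B=\{\rho\in W:\operatorname{rank}\Phi_{f,\rho}\le r\text{ for all }f\in\mathcal F\}.
$$
Choose $f_0$ with $\operatorname{rank}\Phi_{f_0}=r$. For $\rho\in B$, appending evaluation at $\rho$ does not increase this rank, so every polynomial in $\ker\Phi_{f_0}$ vanishes at $\rho$. This kernel has codimension $r$ in $\mathcal P_u$. Therefore $h_B(u)\le r$.

Finally, fix a coordinate $f$ of $F$ and a point $\rho\in W\setminus B$. The set
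$$
\mathcal U=\{g\in\mathcal F:\operatorname{rank}\Phi_{g,\rho}>r\}
$$
is non-empty and is defined by the non-vanishing of at least one minor. It is therefore open and dense in $\mathcal F$. Thus $\mathcal U$ meets $f+\mathcal U$, and we can write $f=f'-f''$ with $f',f''\in\mathcal U$.

Because $\operatorname{rank}\Phi_{f',\rho}>\operatorname{rank}\Phi_{f'}$, there are $a',b'\in\mathcal P_u$ with $b'f'=a'$ on $W$ and $b'(\rho)\ne0$. Choose $a'',b''$ for $f''$ in the same way. Then $(a'b''-a''b',\,b'b'')$ belongs to the linear space
$$
\{(a,b)\in\mathcal P_{2u}^2:bf=a\text{ on }W\},
$$
and its second entry is non-zero at $\rho$. This space does not depend on $\rho$. If $(a_i,b_i)_i$ is a basis of it, then $\sum_ib_i^2>0$ throughout $W\setminus B$, and on that set
$$
f=\frac{\sum_ia_ib_i}{\sum_ib_i^2}.\qquad∎
$$

*Proof of Theorem 3.* Put $u=2\nu\delta\lambda$. By Lemma 2, every set $W$ satisfies
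$$
h_W(u+\delta)\le\mathrm e^{\nu\delta/u}h_W(u)\le(1+1/\lambda)\,h_W(u).\tag{3}
$$
We construct nested sets $W_0\supseteq W_1\supseteq\cdots$, each the common zero set of a subspace of $\mathcal P_u$. Start with $W_0=\mathbb R^\nu$. If $W_j\ne\emptyset$, apply Lemma 3 to obtain $B_j\subseteq W_j$. Let $W_{j+1}$ be the common zero set of all members of $\mathcal P_u$ that vanish on $B_j$.

Then $B_j\subseteq W_{j+1}\subseteq W_j$. The same members of $\mathcal P_u$ vanish on $B_j$ and on $W_{j+1}$, so (3) gives
$$
h_{W_{j+1}}(u)=h_{B_j}(u)\le h_{W_j}(u)/\lambda.
$$
The process therefore terminates. If $W_p$ is the last non-empty set, then
$$
\lambda^p\le h_{W_0}(u)=\binom{u+\nu}{\nu}\le\bigl(\mathrm e(2\delta\lambda+1)\bigr)^\nu\le(7\delta\lambda)^\nu,
$$
which is (1).

For $j\in[p]$, summing the squares of a basis of the defining subspace gives one polynomial $\phi_j\in\mathcal P_{2u}$ whose zero set is $W_j$. Our algorithm uses binary search on $\phi_1,\dots,\phi_p$ to find the index $j\in\{0,\dots,p\}$ with $\rho\in W_j\setminus W_{j+1}$. It then returns the quotients that Lemma 3 supplies for $W_j$. Evaluating polynomials term by term keeps all degrees at most $4u=8\nu\delta\lambda$. ∎

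*Proof of Theorem 4.* Let $\pi_j\in\mathcal P_\Delta^{2c}$ list the numerators and denominators of the outputs at leaf $j$, and let $j(\rho)$ be the leaf reached by $\rho$. By Lemma 1,
$$
\pi_{j(\rho)}(\rho)=\lim_{n\to\infty}\frac{\sum_jn^{-j}g_j(\rho)\pi_j(\rho)}{\sum_jn^{-j}g_j(\rho)},
$$
and the denominator is non-zero for large $n$. Hence $\rho\mapsto\pi_{j(\rho)}(\rho)$ is a $\delta$-limit. Compute it by Theorem 3, and divide each numerator by the corresponding denominator, which is non-zero at $\rho$. This adds no test and at most doubles the degree. ∎

### 3.3 Application to Continuous Rational Functions

Theorem 3 is also useful when no algorithm is given. Suppose that a continuous function $f:\mathbb R^\nu\to\mathbb R$ agrees with a rational function $a/b$ of degree at most $\delta$ wherever $b\ne0$. Kollár and Nowak (2015) showed that $f$ is then given by rational formulas without poles on the pieces of a finite algebraic stratification. We obtain a version with polynomial bounds.

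**Proposition 1.** *Such a function $f$ is computed by a zero-test algorithm with at most $2\nu+1$ leaves and degree at most $56\nu\delta^2$.*

*Proof.* Choose $v$ at which the top-degree part of $b$ is non-zero. For every $\rho$, the polynomial $\tau\mapsto b(\rho+\tau v)$ is non-zero. By continuity, $f(\rho)=\lim_na(\rho+v/n)/b(\rho+v/n)$. Apply Theorem 3 with $\lambda=7\delta$. ∎

## 4 LOWER BOUNDS

The bounds in this section hold against all GJ algorithms, including those with inequality tests.

### 4.1 Result on the Pseudo-Inverse

Let $\mathcal G$ be a finite family of polynomials, with repetitions allowed. A *sign cell* of $\mathcal G$ is the set of all points with a given sign vector. We say that $\mathcal G$ *controls* $F$ if the restriction of $F$ to each sign cell is continuous. The test polynomials of any GJ algorithm for $F$ control $F$, since all points of a cell reach the same leaf.

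For an affine subspace $V$, let $\mathcal Z(V)$ consist of the members of $\mathcal G$ that vanish identically on $V$. Given affine subspaces $V'\subset V$, we say that $F$ *jumps from $V$ to $V'$* if there are dense, relatively open sets $U\subseteq V$ and $U'\subseteq V'$ such that $F(\rho_n)\not\to F(\rho)$ whenever $\rho_n\in U$ converges to $\rho\in U'$.

**Lemma 4.** *If $\mathcal G$ controls $F$ and $F$ jumps from $V$ to $V'$, then $\mathcal Z(V)\subsetneq\mathcal Z(V')$.*

*Proof.* The inclusion is clear. Suppose that equality holds. Choose $\rho\in U'$ at which no member outside $\mathcal Z(V')$ vanishes, and choose $\rho_n\in U$ converging to $\rho$. Members of $\mathcal Z(V')=\mathcal Z(V)$ vanish at all these points, and the other members eventually have the same sign at $\rho_n$ as at $\rho$. So $\rho_n$ eventually lies in the cell of $\rho$, giving $F(\rho_n)\to F(\rho)$, a contradiction. ∎

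**Proposition 2.** *Let $d\ge m$. Every GJ algorithm computing $Z^\dagger$ for $Z\in\mathbb R^{m\times d}$ has at least $m$ predicates, whatever its degree.*

*Proof.* For $0\le i\le m$, let $V_i$ consist of the matrices supported on the diagonal positions $i+1,\dots,m$. Let $U_i\subseteq V_i$ be the set where all these entries are non-zero. If $Z_n\in U_i$ converges to a point of $V_{i+1}$, the $(i+1)$st diagonal entry of $Z_n^\dagger$ is unbounded. Lemma 4 gives $\mathcal Z(V_0)\subsetneq\cdots\subsetneq\mathcal Z(V_m)$. ∎

### 4.2 The Trade-Off Is Sharp

A chain of affine subspaces can force only $\nu$ predicates. To force more, we arrange many chains whose endpoints form a large grid in a subspace. Low-degree predicates cannot distinguish the grid from that subspace, so at least $\nu$ of them vanish on all of it. We then repeat the construction inside the subspace.

**Theorem 5.** *Let $q\ge2$ and $M\ge1$ be integers, and put $\theta=\log q/\log(qM)$. Define*
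$$
\psi(0)=0,\qquad\psi(\nu)=\nu+\psi\bigl(\lfloor\theta(\nu-1)\rfloor\bigr).
$$
*There is a function $F_\nu:\mathbb R^\nu\to\mathbb Z_{\ge0}$, computed by a zero-test algorithm of degree $1$ and depth at most $q\nu$, such that every $(E,p)$-GJ algorithm computing $F_\nu$ satisfies*
$$
p\ge\psi(\nu)\qquad\text{or}\qquad2pE\ge qM.
$$

*Proof.* Let $F_0=0$ on the one-point space $\mathbb R^0$. For $\nu\ge1$, put $\nu'=\lfloor\theta(\nu-1)\rfloor$ and $r=\nu-1-\nu'$. Since $(qM)^{\nu'}\le q^{\nu-1}$, we have $M^{\nu'}\le q^r$. Fix a surjection
$$
\kappa:[q]^r\to\{0,\dots,M-1\}^{\nu'}.
$$
On input $(s,y,z)\in\mathbb R\times\mathbb R^r\times\mathbb R^{\nu'}$, the algorithm first tests $s=0$.

- If $s=0$, it tests the coordinates of $y$. It returns $\nu+F_{\nu'}(z)$ if $y=0$, and $0$ otherwise.
- If $s\ne0$, it runs up to $\nu-1$ stages. In stage $i\le r$, it looks for $\alpha_i\in[q]$ with $y_i=\alpha_is$. In stage $r+i$, it looks for $\beta_i\in[q]$ with $z_i=q\kappa_i(\alpha)+\beta_i$. It stops at the first unsuccessful stage, if any, and returns the number of successful stages.

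All tests are affine. By induction, the depth is at most $\max\{1+r+q\nu',\,1+q(\nu-1)\}\le q\nu$.

We prove the following claim by induction on $\nu$: if a family $\mathcal G$ of non-zero polynomials controls $F_\nu$ and its degrees sum to less than $qM$, then $|\mathcal G|\ge\psi(\nu)$. The theorem follows by applying the claim to the non-zero test polynomials, each of which has degree at most $2E$.

The case $\nu=0$ is trivial. For $\nu\ge1$, let $V=\{(0,0,z):z\in\mathbb R^{\nu'}\}$. The product of the members outside $\mathcal Z(V)$ restricts to a non-zero polynomial on $V$ of degree less than $qM$. It is therefore non-zero at some point $\rho^*=(0,0,z^*)$ with $z^*\in[qM]^{\nu'}$. Thus
$$
\mathcal Z(\{\rho^*\})=\mathcal Z(V).\tag{4}
$$
Since $\kappa$ is surjective, we can write $z^*=q\kappa(\alpha)+\beta$ with $\alpha\in[q]^r$ and $\beta\in[q]^{\nu'}$. Let $V_i$ be the affine subspace defined by the first $i$ of the $\nu$ equations
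$$
y_1=\alpha_1s,\ \dots,\ y_r=\alpha_rs,\quad z_1=z_1^*,\ \dots,\ z_{\nu'}=z_{\nu'}^*,\quad s=0.
$$
Then $V_0=\mathbb R^\nu$ and $V_\nu=\{\rho^*\}$.

For $i<\nu$, outside finitely many hyperplanes of $V_i$, we have $s\ne0$ and exactly $i$ stages succeed. Hence $F_\nu=i$ on a dense open subset of $V_i$. Also, $F_\nu(\rho^*)\ge\nu$. So $F_\nu$ jumps at each of the $\nu$ steps of the chain. Lemma 4 and (4) give $|\mathcal Z(V)|\ge\nu$.

The members outside $\mathcal Z(V)$ restrict to non-zero polynomials on $V$. These restrictions control $F_\nu|_V=\nu+F_{\nu'}$, and their degrees sum to less than $qM$. By induction there are at least $\psi(\nu')$ of them. Hence $|\mathcal G|\ge\nu+\psi(\nu')=\psi(\nu)$. ∎

For example, let $\nu\ge2$, $q=2$, and $M=2^{\nu-2}$, so that $\psi(\nu)=\nu+1$. We obtain a function computed with at most $2\nu$ linear zero tests per input, for which any algorithm with at most $\nu$ predicates has degree at least $2^{\nu-2}/\nu$. On the other hand, $\nu$ predicates always suffice at large enough degree, by (1) with $\lambda>(7\delta)^\nu$.

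We now compare the two bounds. Consider all maps on $\mathbb R^\nu$ computed by zero-test algorithms with $(D+1)\Delta\le\delta$. Let $p^*(\nu,\delta,E)$ be the least $p$ such that each of them has an $(E,p)$-GJ algorithm.

**Theorem 6.** *Fix $K>1$. If $\nu\to\infty$ and $\log\nu=o(\log\delta)$, then*
$$
p^*(\nu,\delta,\delta^K)=\Bigl(\frac K{K-1}+o(1)\Bigr)\nu.
$$

*Proof.* For the upper bound, apply Theorem 4 with $\lambda=\lfloor\delta^{K-1}/(16\nu)\rfloor$. Then $\log(7\delta)/\log\lambda\to1/(K-1)$.

For the lower bound, apply Theorem 5 with $q=\lfloor(\delta-1)/\nu\rfloor$ and $M=\lceil3\nu^2\delta^K/q\rceil$. Its algorithm has $(D+1)\Delta\le\delta$, and $\theta\to1/K$. The alternative $2p\delta^K\ge qM$ implies $p>\nu^2\ge\psi(\nu)$, so $p\ge\psi(\nu)$ in both cases.

The $i$th iterate of $\nu\mapsto\lfloor\theta(\nu-1)\rfloor$ is at least $\theta^i\nu-2i$. Hence $\liminf\psi(\nu)/\nu\ge\sum_{i=0}^IK^{-i}$ for every fixed $I$. Letting $I\to\infty$ completes the proof. ∎

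## 5 GENERALIZATION BOUNDS

### 5.1 General Result

We now allow both kinds of tests, in any order.

**Definition 3.** For a GJ algorithm $\Gamma$ and an input $\rho$, let $\Gamma[\rho]$ be the subtree explored from the root as follows. At an inequality test, enter both children. At a zero test, enter only the zero child if the test polynomial vanishes at $\rho$, and only the other child otherwise. The *local predicate complexity* of $\Gamma$ is the maximum over $\rho$ of the number of distinct predicates in $\Gamma[\rho]$.

This quantity never exceeds the predicate complexity. For a zero-test algorithm, it is at most the depth.

Suppose that $\Gamma$ has degree at most $\Delta$ and local predicate complexity at most $w$, where $w\ge1$. Define an auxiliary algorithm $\Gamma'$ that explores $\Gamma[\rho]$ in depth-first order. Whenever it meets a new predicate, at either kind of test, it checks whether the test polynomial vanishes at $\rho$. Then $\Gamma'$ is a zero-test algorithm of degree at most $2\Delta$ and depth at most $w$.

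For a leaf $j$ of $\Gamma'$, let $f_{j,1},\dots,f_{j,w}$ be the polynomials tested on the way to $j$, in order, padded with zeros. The leaf determines $\Gamma[\rho]$ and which of these polynomials vanish at $\rho$. The actual path of $\rho$ in $\Gamma$ lies inside $\Gamma[\rho]$. Consequently:

$(\ast)$ If $\rho$ reaches leaf $j$ of $\Gamma'$, its path in $\Gamma$ is determined by $j$ and the signs of the non-zero values $f_{j,i}(\rho)$.

This extends Theorem 4 to mixed algorithms.

**Proposition 3.** *Such an algorithm $\Gamma$ on $\mathbb R^\nu$ is equivalent to an $(O(\nu w^2\Delta^2),O(\nu w))$-GJ algorithm.*

*Proof.* Let leaf $j$ of $\Gamma'$ return $(f_{j,i}(\rho))_{i\in[w]}$. By Theorem 4, this map has an algorithm with degree $O(\nu w^2\Delta^2)$, at most $2\nu$ predicates, and at most $2\nu+1$ leaves. At each leaf, test the signs of the $w$ outputs. This adds at most $w(2\nu+1)$ predicates. The zero pattern of the outputs gives the sequence of answers received by $\Gamma'$, and hence $j$. By $(\ast)$, we now know the path of $\rho$ in $\Gamma$ and can repeat its arithmetic without further tests. ∎

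Combining Proposition 3 with Theorem 1 would leave an extra $\nu\log\nu$ term. A direct argument avoids it. We include learned sparsity patterns by the union bound over supports used by Sakaue and Oki.

**Theorem 7.** *Let $\nu\le\ell$ and $\mathcal L=\{L_\rho:\rho\in\mathbb R^\ell,\ |\mathrm{supp}(\rho)|\le\nu\}$. Suppose that, for every $x$ and $t$, a GJ algorithm on $\mathbb R^\ell$ of degree at most $\Delta$ and local predicate complexity at most $w$ decides whether $L_\rho(x)>t$ for all such $\rho$. Then*
$$
\mathrm{pdim}(\mathcal L)=O\bigl(\nu\log(2w\Delta\ell/\nu)\bigr).
$$
*In particular, the bound is $O(\nu\log(2w\Delta))$ when $\ell=\nu$.*

*Proof.* Suppose that $N\ge\nu$ inputs are shattered. Fix the thresholds and a set $Y$ of $2^N$ parameter vectors realizing all outcomes.

Consider one of the $N$ algorithms, $\Gamma$, and apply Lemma 1 to $\Gamma'$ to obtain polynomials $g_j$ of degree at most $2w\Delta$. For $\sigma\in\{-1,0,1\}^w$, let $\chi_j(\sigma)\in\{-1,1\}$ encode the answer of $\Gamma$ given by $(\ast)$ when the polynomials found non-zero at leaf $j$ have the signs $\sigma_i$. The other coordinates of $\sigma$ are ignored, and impossible cases are assigned the value $1$. For $\tau>0$, define
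$$
G_i=\sum_j\tau^jg_j^2f_{j,i}\quad(i\in[w]),
\qquad
H_\sigma=\sum_j\tau^jg_j^2\chi_j(\sigma).
$$
These polynomials have degree at most $6w\Delta$.

Since $Y$ is finite, Lemma 1 lets us choose $\tau$ so small that the following holds whenever $\rho\in Y$ reaches leaf $j$. The value $G_i(\rho)$ has the sign of $f_{j,i}(\rho)$ if the latter is non-zero, and $H_\sigma(\rho)$ has the sign $\chi_j(\sigma)$ for every $\sigma$. Thus, on $Y$, the answer of $\Gamma$ can be found in two rounds. First compute $\sigma=(\mathrm{sign}\,G_i(\rho))_i$, and then the sign of $H_\sigma(\rho)$.

Do this for all $N$ algorithms, and restrict $\rho$ to be supported in a fixed set of $\nu$ coordinates. By Theorem 2, the $Nw$ polynomials of the first round have at most $(48\mathrm eNw^2\Delta/\nu)^\nu$ sign vectors. Each such vector fixes the $N$ polynomials of the second round, which have at most that many sign vectors again. Summing over supports gives
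$$
2^N\le\binom\ell\nu\bigl(48\mathrm eNw^2\Delta/\nu\bigr)^{2\nu}.
$$
Take logarithms and use $\binom\ell\nu\le(\mathrm e\ell/\nu)^\nu$ and $\log_2(N/\nu)\le N/(4\nu)+2$. We obtain
$$
N/2\le\nu\log_2(\mathrm e\ell/\nu)+2\nu\log_2(48\mathrm ew^2\Delta)+4\nu.\qquad∎
$$

### 5.2 Result on Learned Sketches

The greedy row selection of Bartlett et al. contributes only $m$ to the local predicate complexity. Theorem 7 therefore yields the logarithmic dependence on $m$ obtained by Sakaue and Oki from the original algorithm itself.

The theorem also handles repeated pseudo-inversion. The ensemble Nyström method (Kumar et al., 2009), with weights $\mu_i$ and sketches $S_i$ having $m$ columns, has the loss
$$
\Bigl\|A-\sum_{i=1}^T\mu_iAS_i(S_i^\top AS_i)^\dagger(AS_i)^\top\Bigr\|_F^2.\tag{5}
$$
The sketch-and-project method for a system $Ax=y$ (Gower and Richtárik, 2015), with sketches having $m$ rows, has the loss
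$$
\|Ax_T-y\|_2^2,\qquad x_0=0,\quad x_i=x_{i-1}-(S_iA)^\dagger S_i(Ax_{i-1}-y).\tag{6}
$$
Let each sketch entry and each weight be a fixed constant or a coordinate of $\rho\in\mathbb R^\ell$. Parameters may be shared between sketches.

**Proposition 4.** *If $\rho$ ranges over vectors with at most $\nu\le\ell$ non-zeros, each of the loss classes (5) and (6) has pseudo-dimension $O(\nu\log(2Tm\ell/\nu))$.*

*Proof.* Each matrix to be pseudo-inverted has $m$ rows and entries of degree at most $2$ in $\rho$. The routine in Section 3.1 makes at most $m$ zero tests and returns a polynomial matrix over one denominator, all of degree $O(m)$. Every subsequent value can be written over the square of the product of these $T$ denominators, with a numerator of degree $O(Tm)$. The only inequality test is the final comparison with the threshold. Hence $\Delta=O(Tm)$ and $w\le Tm+1$, and Theorem 7 applies. ∎

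For $\ell=\nu$, the bound is $O(\nu\log(2Tm))$. Applying Theorem 1 to the same algorithm counts a final predicate for each of up to $(m+1)^T$ sequences of ranks, and gives $O(\nu T\log(2m))$.

## 6 CONCLUSION AND DISCUSSION

The reduction in predicate complexity that Sakaue and Oki found for the pseudo-inverse is an instance of a general phenomenon. Adaptive zero tests can always be replaced by $O(\nu)$ predicates of polynomial degree, and Theorem 6 determines the asymptotic trade-off between the two measures. For generalization bounds, the replacement need not even be carried out.

Our results have two limitations. First, the new polynomials may have exponentially many terms, so the construction does not preserve running time. Second, the zero tests must be exact. A test with a tolerance is an inequality, and $D$ adaptive inequalities can read $D$ binary digits of any parameter, giving pseudo-dimension at least $\nu D$.

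It remains open to find the leading constant of $p^*$ when $\delta$ is a fixed power of $\nu$. We also do not know whether degree $\mathrm{poly}(\nu)\cdot\delta$ can be achieved with a number of predicates independent of $\delta$.
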